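\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mt}{\models_{\T}}
\newcommand{\nmt}{\not\models_{\T}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\imp}{\textsc{imp}}
\newcommand{\cover}{\textsc{cover}}
\newcommand{\extract}{\textsc{extract}}
\newcommand{\unsat}{\texttt{unsat}}

\begin{document}

\title{Black-Box Implicate Generation Modulo Theories with a Competitive Number of Solver Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An implicate of a formula is a clause that it entails. Echenim, Peltier and Sellami generate implicates modulo a theory with a black-box SMT solver, subject to a filter, but give no bound on the number of solver calls. We give an algorithm that returns the strongest implicates among those the filter admits, for any decidable theory and any filter admitting $N\geq 2$ clauses. If the solver returns models, then on every input it makes $O((1+\opt)\log N)$ calls involving the formula, where $\opt$ is the cost of the best black-box algorithm for that input. For clauses of size at most $k\leq n/4$ over $n$ abducible literals, the factor is $O(k\log(n/k))$, and we prove that this is optimal already in propositional logic. Algorithms that only test conjunctions of literals can be worse by a factor $2^{\Omega(\sqrt n)}$. If primality among all implicates is required, a second pass gives the exact answer, but no algorithm achieves a subexponential factor for all theories.
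\end{abstract}

\section{Introduction}

We study how often an SMT solver must be run on a formula $S$ in order to generate the implicates of $S$ modulo a theory $\T$. Implicates are used in abduction: when $S$ is the negation of a goal that cannot be proved, the negation of an implicate is a set of additional hypotheses from which the goal follows.

Echenim, Peltier and Sellami \cite{EPS18} introduced a generic framework for this problem. Hypotheses are taken from a set $\A$ of $n$ abducible literals, the solver is a black box, and a predicate $\Pc$, closed under subsets, selects the acceptable sets of hypotheses. The typical predicate is a size bound. Their main theorem states that their algorithm \imp{} returns the prime implicates that satisfy $\Pc$. It does not bound the number of calls to the solver.

That number can be far larger than necessary. Let $\A=\{p_1,\dots,p_n\}$ and $S=\{\neg p_1\vee\dots\vee\neg p_n\}$, and consider clauses with at most $k\leq n/2$ literals. None of them is an implicate. If the solver sets atoms to false whenever it can, then \imp{} tests all $\sum_{i\leq k}\binom ni$ sets of hypotheses to find this out. Yet $k+1$ models of $S$ already prove it, namely those in which exactly one of $p_1,\dots,p_{k+1}$ is false and all other atoms are true. The algorithm of this paper makes $O(k\log(n/k))$ calls on this input, whichever models the solver returns.

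We show that a guarantee of this kind holds for every input. We assume that the solver returns models, and we count the calls that involve $S$. Let $\Pc$ be any predicate, not necessarily closed under subsets, that accepts at most $N$ sets. Let $\tau$ be the least fractional number of models of $S$ that cover all accepted sets consistent with $S$. Our results are the following.
\begin{itemize}
\item The strongest implicates among those accepted by $\Pc$ can be generated with at most $(16\tau+1)(\lceil\log N\rceil+1)$ calls (Theorem~\ref{thm:main}). The calls have size polynomial in $\tau$ and in the descriptions of $\A$ and $\Pc$. If satisfiability of sets of literals in $\T$ is in NP, a randomized version runs, with high probability and with an NP oracle, in time polynomial in these parameters and in the output size.
\item Every correct black-box algorithm needs $\tau/3$ calls on average on the same input, even if it is randomized and designed for that input (Theorem~\ref{thm:opt}).
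\item For a size bound $k\leq n/4$, the factor $O(k\log(n/k))$ between the two bounds cannot be improved, already in propositional logic (Theorem~\ref{thm:tight}).
\item On a family of propositional inputs, with a solver that returns smallest models, our algorithm makes $O(n\log n)$ calls. Every algorithm that only tests conjunctions of literals, as \imp{} does, needs $2^{\Omega(\sqrt n)}$ calls on some member of the family (Theorem~\ref{thm:sep}).
\end{itemize}

In these statements primality is relative to $\Pc$. This matches the guarantee that the same authors later stated for their algorithm \cite[Theorem~2]{EPS19}. The theorem of \cite{EPS18} asserts primality among all implicates, which \imp{} does not always ensure (Example~\ref{ex:relative}). Theorem~\ref{thm:exact} computes that set as well, with an explicit bound on the number of calls. Proposition~\ref{prop:exact} shows that, for this variant, no algorithm stays within a subexponential factor of the optimum on all inputs and theories.

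\paragraph{Related work.}
Dedicated methods exist for propositional logic \cite{PIMM15} and for equational logic \cite{EPT17}. They work on the formula itself. Black-box methods come mostly from the enumeration of minimal unsatisfiable subsets. They include Dualize and Advance \cite{GKM03}, CAMUS \cite{LS08} and MARCO \cite{LPMM16}, and related hitting set methods are used for abduction \cite{IMM16}. The closest guarantees known to us are those of \cite{MT97,GKM03}, where the number of subset tests is bounded below and above in terms of the numbers of maximal satisfiable and minimal unsatisfiable subsets. Without a filter, $\tau$ is the number of maximal satisfiable subsets, and we claim no saving in calls over listing them. With a size bound, $\tau$ can be exponentially smaller. Unit implicates are treated in \cite{JM16,SZJWY26}. The logarithmic bound of \cite{JM16} uses calls containing many copies of the formula, whereas a call here contains one. Black-box lower bounds for invariant inference are proved in \cite{FISS20}.

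Several ingredients of our proofs are known. Collecting models first and dualizing afterwards is the plan of CAMUS. Answering clausal queries from a set of models is studied in \cite{KR96}, and covering small sets of literals greedily is standard in combinatorial testing \cite{AETG}. We use the analysis of greedy covering by Lov\'asz \cite{Lov75}, with decreasing thresholds as in \cite{BV14}, and the hashing test of Goldwasser and Sipser \cite{GS86}. Approximate counting and sampling with an NP oracle serve similar purposes in \cite{BCG96,FIKU08}. Comparing algorithms input by input follows \cite{FLN03,GKN20}, and Theorem~\ref{thm:opt} adapts the analysis of randomized certificates in \cite{Aar08}. What is new, to our knowledge, is the per-input guarantee for filtered implicate generation, its tightness, and the two exponential separations.

Section~\ref{sect:prel} fixes the problem and the cost model. Section~\ref{sect:gen} presents the algorithm, and Section~\ref{sect:opt} proves the lower bounds. Section~\ref{sect:comp} compares the algorithm with earlier ones, and Section~\ref{sect:conc} lists open questions.

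\section{Preliminary notions}\label{sect:prel}

Let $\T$ be a theory in which satisfiability of quantifier-free formulas is decidable, and let $S$ be a finite set of such formulas. We reserve a supply of \emph{auxiliary} propositional variables, which never occur in $\T$, in $S$ or in abducible literals. Logarithms are in base $2$, and $[k]=\{1,\dots,k\}$.

Let $\A$ be a set of $n\geq1$ \emph{abducible} literals, of total size $\|\A\|$. A set $Q\subseteq\A$ is read as a conjunction, and $\overline Q$ is the clause formed by the complements of its literals. We put $\cl(Q)=\{l\in\A\mid Q\mt l\}$. Thus $Q\mt Q'$ iff $Q'\subseteq\cl(Q)$.

A \emph{filter} is any family $\Pc\subseteq 2^{\A}$. It is given with an integer $N$ such that $\max(2,|\Pc|)\leq N\leq 2^n$, and we put $\Lambda=\lceil\log N\rceil+1$. We write $\Pc_k$ for the filter of sets with at most $k$ elements, where $1\leq k\leq n$. For this filter we take $N=|\Pc_k|\leq(en/k)^k$.

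\begin{definition}
An \emph{explanation} of $S$ is a $\T$-satisfiable set $Q\subseteq\A$ such that $S\cup Q$ is $\T$-unsatisfiable. It is a \emph{$\Pc$-explanation} if $Q\in\Pc$. A $\Pc$-explanation is \emph{$\Pc$-prime} if it is $\T$-equivalent to every $\Pc$-explanation that it entails. \emph{Prime} means $2^{\A}$-prime. A \emph{basis} for $S$ is a set $L$ of $\Pc$-explanations such that every $\Pc$-explanation entails a member of $L$.
\end{definition}

A set $Q$ is a (prime) explanation iff $\overline Q$ is a non-tautological (prime) $(\T,\A)$-implicate in the sense of \cite{EPS18}. We work with explanations to avoid complementation.

Call $\Pc$ \emph{entailment-closed} if it contains all subsets of $\cl(Q)$ for each $\T$-satisfiable $Q\in\Pc$. In that case the $\Pc$-prime explanations are exactly the prime explanations that belong to $\Pc$. This applies to $2^{\A}$, to the filters $\{Q\mid\phi\mt Q\}$, and to every filter closed under subsets in pure propositional logic. In general the two notions differ.

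\begin{example}\label{ex:relative}
In integer arithmetic, let $\A=\{x=0,\ x\geq0,\ x\leq1\}$, $S=\{x<0\vee x>1\}$ and $\Pc=\Pc_1$. The only $\Pc$-explanation is $\{x=0\}$. It is not prime, since it strictly entails the explanation $\{x\geq0,\ x\leq1\}$. Algorithm \imp, run without unit propagation, discards the latter set because of its size and returns $x\neq0$. The last theorem of \cite[Sect.~3.2]{EPS18} would require the empty result.
\end{example}

\begin{definition}\label{def:bb}
A \emph{black-box algorithm} knows $\T$, $\A$ and $\Pc$. It may use random bits and any computation that does not involve $S$. It accesses $S$ only through \emph{calls}. A call submits a quantifier-free formula $\psi$. The answer is a $\T$-model of $S\cup\{\psi\}$ if there is one, and \unsat{} otherwise. A \emph{solver} for $S$ is any deterministic strategy for giving such answers, possibly depending on earlier calls.

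The algorithm is \emph{correct} if, for every $S$ and every solver for $S$, it returns a basis with probability at least $2/3$. We write $\cost(\B,S,\sigma)$ for the expected number of calls made by the algorithm $\B$ with the solver $\sigma$. We write $\opt(S,\sigma)$ for the infimum of this quantity over all correct $\B$. The \emph{ratio} of $\B$ is
\[\sup_{S,\sigma}\ \frac{\cost(\B,S,\sigma)}{1+\opt(S,\sigma)}.\]
\end{definition}

An algorithm in the definition of $\opt(S,\sigma)$ may be tailored to $S$ and $\sigma$, as long as it remains correct on all other inputs.

The \emph{profile} of a model is the set of abducible literals that it satisfies. It is the only part of a model that our algorithm reads. Let $W(S)$ be the set of profiles of the $\T$-models of $S$. Then $S\cup Q$ is $\T$-satisfiable iff $Q\subseteq w$ for some $w\in W(S)$. Let $\Pc^+$ be the set of all $Q\in\Pc$ with this property.

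\begin{definition}
A \emph{$\Pc$-cover} is a set $K\subseteq W(S)$ such that every $Q\in\Pc^+$ is contained in a member of $K$. A \emph{fractional $\Pc$-cover} is a family of weights $\alpha_w\geq0$, for $w\in W(S)$, such that $\sum_{w\supseteq Q}\alpha_w\geq1$ for all $Q\in\Pc^+$. The least total weight of a fractional $\Pc$-cover is denoted by $\tau(S,\Pc)$, or by $\tau$.
\end{definition}

The number $\tau$ is at most the size of any $\Pc$-cover. In particular it is at most the number $m(S)$ of maximal elements of $W(S)$, with equality when $\Pc=2^{\A}$.

For $K\subseteq2^{\A}$, let $U_K$ be the set of those $Q\in\Pc$ that are contained in no member of $K$.

\begin{proposition}\label{prop:cover}
If $K$ is a $\Pc$-cover, then the $\Pc$-explanations of $S$ are the $\T$-satisfiable members of $U_K$.
\end{proposition}
\begin{proof}
Let $Q\in\Pc$. If $Q\notin U_K$, then $Q\in\Pc^+$ because $K\subseteq W(S)$. The converse holds because $K$ is a $\Pc$-cover. Hence $U_K=\Pc\setminus\Pc^+$. \qed
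\end{proof}

\section{On the generation of implicates from few models}\label{sect:gen}

\subsection{A greedy algorithm}

By Proposition~\ref{prop:cover}, $S$ is no longer needed once a $\Pc$-cover is known. We build a cover by asking for models that satisfy many uncovered sets at once, and we let the solver choose which ones. For $w\subseteq\A$, put
\[\gain_K(w)=|\{Q\in U_K\mid Q\subseteq w\}|.\]
This function does not depend on $S$, so the algorithm can describe it to the solver.

A \emph{constraint} is a propositional formula $\Gamma$ over variables $a_l$ ($l\in\A$) and auxiliary variables. It \emph{accepts} $w\subseteq\A$ if it is satisfiable once each $a_l$ is set to the truth value of $l\in w$. To \emph{call} $\Gamma$ is to submit the formula obtained by replacing each $a_l$ with $l$. The answer is a model whose profile is accepted by $\Gamma$, or \unsat{} if $\Gamma$ accepts no member of $W(S)$.

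\begin{definition}
For $t\geq2$, a \emph{$t$-test} for $K$ is a constraint that accepts every $w$ with $\gain_K(w)\geq8t$ and no $w$ with $\gain_K(w)<t$. A \emph{$1$-test} for $K$ accepts exactly the sets $w$ with $\gain_K(w)\geq1$.
\end{definition}

For instance, the constraint stating that at least $t$ of the conjunctions $\bigwedge_{l\in Q}a_l$, for $Q\in U_K$, are true is a $t$-test. The slack factor $8$ will be used to obtain smaller tests.

\begin{algorithm}
\caption{$\cover(S,\Pc)$}
$K\leftarrow\emptyset$\;
\For{$t=2^{\Lambda-1},2^{\Lambda-2},\dots,2,1$}{
  \Repeat{the answer is \unsat}{
    call a $t$-test for $K$\;
    \lIf{a model is returned}{add its profile to $K$}
  }
}
\Return $K$\;
\end{algorithm}

\begin{lemma}\label{lem:greedy}
With any solver, $\cover(S,\Pc)$ returns a $\Pc$-cover of size at most $16\tau\Lambda$, after at most $(16\tau+1)\Lambda$ calls.
\end{lemma}
\begin{proof}
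Let $u(K)=|U_K\cap\Pc^+|$. If $w\in W(S)$, then every set counted by $\gain_K(w)$ lies in $\Pc^+$. Each model returned in the round with threshold $t$ therefore decreases $u(K)$ by at least $t$.

At the start of this round, $\gain_K(w)<16t$ for all $w\in W(S)$. In the first round this holds because $t\geq N$. In a later round it holds because a $2t$-test for the current $K$ has just been answered \unsat. For an optimal fractional cover $\alpha$ we get, at the start of the round,
\[u(K)\ \leq\sum_{Q\in U_K\cap\Pc^+}\ \sum_{w\supseteq Q}\alpha_w\ =\sum_{w\in W(S)}\alpha_w\,\gain_K(w)\ \leq\ 16t\tau.\]
So each of the $\Lambda$ rounds receives at most $16\tau$ models, followed by one answer \unsat. After the last round, $\gain_K(w)=0$ for all $w\in W(S)$. Hence $U_K\cap\Pc^+=\emptyset$ and $K$ is a $\Pc$-cover. \qed
\end{proof}

\subsection{Reducing the size of the calls}

The explicit test above mentions every member of $U_K$, so it can be exponentially large. We now construct small tests.

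Let $\Pc$ be described by a propositional formula $\rho(s,z)$, where $s=(s_l)_{l\in\A}$. This means that $Q\in\Pc$ iff $\rho$ is satisfiable when $s$ is the characteristic vector of $Q$. Every filter has such a description, and $\Pc_k$ has one of size polynomial in $n$. Define
\[\Delta_K(s,z)\ =\ \rho(s,z)\ \wedge\bigwedge_{v\in K}\ \bigvee_{l\in\A\setminus v}s_l\ \wedge\ \bigwedge_{l\in\A}(s_l\Rightarrow a_l).\]
When the $a_l$ are set according to $w$, the vectors $s$ that extend to a solution of $\Delta_K$ are the characteristic vectors of the sets counted by $\gain_K(w)$. In particular, $\Delta_K$ is a $1$-test.

For $t=2^i\geq2$, let $r=40(n+2)$ and let $h_1,\dots,h_r$ be affine maps from $\mathbb F_2^n$ to $\mathbb F_2^{i+2}$. Let $\Gamma_{K,t}$ state that at least $r/2$ of the formulas
\[\Delta_K(s^j,z^j)\ \wedge\ h_j(s^j)=0\qquad(j\in[r])\]
are true, where the $s^j,z^j$ are disjoint tuples of auxiliary variables. With the usual encoding of circuits by auxiliary variables, $\Gamma_{K,t}$ is built in time polynomial in $n$, $|\rho|$ and $|K|$.

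\begin{lemma}\label{lem:hash}
The constraint $\Gamma_{K,t}$ accepts no $w$ with $\gain_K(w)=0$. If the $h_j$ are uniform and independent, then it is a $t$-test with probability at least $1-2^{-2n-6}$.
\end{lemma}
\begin{proof}
Fix $w$, and let $G$ be the set of characteristic vectors of the sets counted by $\gain_K(w)$. The constraint accepts $w$ iff at least $r/2$ of the maps $h_j$ have a zero in $G$. This gives the first claim.

Let $X$ be the number of zeros in $G$ of a uniform affine map, and let $\mu=\mathbb E[X]=|G|/(4t)$. The values of the map at distinct points are uniform and pairwise independent, so $\mathbb E[X^2]\leq\mu+\mu^2$. If $|G|<t$, then $\Pr[X>0]\leq\mu<1/4$. If $|G|\geq8t$, then $\mu\geq2$, and the Cauchy--Schwarz inequality gives $\Pr[X>0]\geq\mu^2/\mathbb E[X^2]\geq2/3$.

By Hoeffding's inequality, the mean of $r$ independent $0/1$ variables deviates from its expectation by at least $\delta$ in a given direction with probability at most $e^{-2r\delta^2}$. Taking $\delta=1/6$, the set $w$ violates the definition of a $t$-test with probability at most $e^{-r/18}\leq2^{-3n-6}$. A union bound over the $2^n$ sets $w$ completes the proof. \qed
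\end{proof}

We obtain two versions of \cover. Both use $\Delta_K$ for $t=1$ and $\Gamma_{K,t}$ for $t\geq2$. The \emph{deterministic version} searches exhaustively for maps that make $\Gamma_{K,t}$ a $t$-test. Such maps exist by Lemma~\ref{lem:hash}, and the search does not involve $S$. The \emph{randomized version} draws new maps for each call.

\begin{lemma}\label{lem:rand}
The randomized version always returns a $\Pc$-cover. It meets the bounds of Lemma~\ref{lem:greedy} with probability at least $1-2^{-n-5}$, and it makes at most $(16\tau+1)\Lambda+1$ calls on average.
\end{lemma}
\begin{proof}
Whatever the maps are, each returned profile has positive gain and so removes an element from $U_K$. There are thus at most $N+\Lambda\leq2^{n+1}$ calls. The last call is a $1$-test answered \unsat, so the result is a $\Pc$-cover. By Lemma~\ref{lem:hash}, the probability that some call is not a test for its threshold is at most $2^{n+1}\cdot2^{-2n-6}=2^{-n-5}$. Outside this event Lemma~\ref{lem:greedy} applies. The event itself contributes at most $2^{n+1}\cdot2^{-n-5}<1$ to the expectation. \qed
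\end{proof}

\subsection{Extracting the prime implicates}

The second stage makes no call involving $S$. It outputs only $\Pc$-prime explanations, so no output has to be withdrawn later by subsumption.

\begin{algorithm}
\caption{$\extract(K,\Pc)$}
$L\leftarrow\emptyset$\;
\While{some $\T$-satisfiable $Q\in U_K$ entails no member of $L$}{
  choose such a set $Q$\;
  \While{some $Q'\in U_K$ satisfies $Q'\subseteq\cl(Q)$ and $Q'\nmt Q$}{
    $Q\leftarrow Q'$\;
  }
  output $Q$ and add it to $L$\;
}
\end{algorithm}

\begin{lemma}\label{lem:extract}
If $K$ is a $\Pc$-cover, then $\extract(K,\Pc)$ outputs a basis consisting of exactly one member of each equivalence class of $\Pc$-prime explanations. If $\T$-satisfiability of finite sets of literals is in NP, then with an NP oracle the time until the next output, or until termination, is polynomial in $\|\A\|$, $|\rho|$, $|K|$ and $|L|$.
\end{lemma}
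\begin{proof}
By Proposition~\ref{prop:cover}, the chosen $Q$ is a $\Pc$-explanation that entails no member of $L$. The inner loop preserves this property, because $Q'\in U_K$ and $Q\mt Q'$. Each of its steps strictly decreases $\cl(Q)$, so it has at most $n$ steps. When it ends, $Q$ is $\Pc$-prime and is not equivalent to an earlier output. Since $\Pc$ is finite, the outer loop also ends, and its exit condition says that $L$ is a basis. Every $\Pc$-prime explanation then entails a member of $L$, and hence is equivalent to it.

Now assume that satisfiability of sets of literals is in NP. Membership in $U_K$ is an NP condition. So is $Q_1\nmt Q_2$, which holds iff $Q_1\cup\{\overline l\}$ is $\T$-satisfiable for some $l\in Q_2$. The set $\cl(Q)$ is computed with $n$ oracle queries. Given this set, both loop conditions are NP conditions, and witnesses for them are found by prefix search. \qed
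\end{proof}

\begin{theorem}\label{thm:main}
For every decidable theory $\T$, every filter $\Pc$ and every $S$, the algorithm $\extract(\cover(S,\Pc),\Pc)$ outputs exactly one member of each equivalence class of $\Pc$-prime explanations, and nothing else. Moreover:
\begin{enumerate}
\item The deterministic version makes at most $(16\tau+1)\Lambda$ calls, each of size polynomial in $\|\A\|$, $|\rho|$ and $\tau$.
\item The randomized version never errs, and makes at most $(16\tau+1)\Lambda+1$ calls on average.
\item Suppose that $\T$-satisfiability of finite sets of literals is in NP, and count each call and each query to an NP oracle as one step. With probability at least $1-2^{-n-5}$, the randomized version produces its $j$-th output in time polynomial in $\|\A\|$, $|\rho|$, $\tau$ and $j$, for all $j$, and halts in time polynomial in $\|\A\|$, $|\rho|$, $\tau$ and the number of outputs.
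\item If the solver only decides satisfiability and returns no model, the bounds on the number of calls hold with an additional factor $n+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Correctness and items 1--3 follow from Lemmas~\ref{lem:greedy}, \ref{lem:rand} and~\ref{lem:extract}, using $|K|\leq16\tau(n+1)$. For item~4, after each positive answer we fix the truth values of the abducible literals one at a time, keeping the call satisfiable. This yields an accepted profile in $W(S)$ with $n$ further calls. \qed
\end{proof}

A second pass computes the set specified in the theorem of \cite{EPS18}.

\begin{theorem}\label{thm:exact}
Let $\Pc$ be any filter, and let $\Pc'$ consist of all subsets of the sets $\cl(Q)$, where $Q$ is $\Pc$-prime. The prime explanations that belong to $\Pc$ can be computed, one per equivalence class, with at most
\[(16\,\tau(S,\Pc)+1)\Lambda+(16\,\tau(S,\Pc')+1)(n+1)\]
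calls. The second term can be omitted if $\Pc$ is entailment-closed.
\end{theorem}
\begin{proof}
Compute the set $L$ of Theorem~\ref{thm:main}. If $\Pc$ is entailment-closed, then $L$ is the answer. In general, every prime explanation in $\Pc$ is $\Pc$-prime, and so is equivalent to a member of $L$. It remains to decide which members of $L$ are prime.

The set $L$ determines $\Pc'$. Compute $K'=\cover(S,\Pc')$, using the bound $2^n$ on $|\Pc'|$. Let $Q\in L$. Every $Y\subseteq\cl(Q)$ is $\T$-satisfiable and lies in $\Pc'$. By Proposition~\ref{prop:cover}, such a $Y$ is an explanation iff it is contained in no member of $K'$. Hence $Q$ is prime iff every $Y\subseteq\cl(Q)$ with $Y\nmt Q$ is contained in a member of $K'$. This condition does not involve $S$. \qed
\end{proof}

\section{On the optimality of the number of calls}\label{sect:opt}

\subsection{A bound for every input}

We first show that a correct algorithm must see a model of each set in $\Pc^+$ with constant probability.

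\begin{lemma}\label{lem:witness}
Let $\B$ be correct, let $\sigma$ be a solver for $S$, and let $Q\in\Pc^+$. With probability at least $1/3$, $\sigma$ returns a model of $Q$ during the run of $\B$.
\end{lemma}
\begin{proof}
Let $S'=S\cup\{\overline Q\}$. The set $Q$ is $\T$-satisfiable, so it is a $\Pc$-explanation of $S'$. No set is a basis for both $S$ and $S'$. Otherwise $Q$ would entail an explanation of $S$, contradicting $Q\in\Pc^+$.

Every answer of $\sigma$ other than a model of $Q$ is also a valid answer for $S'$. Let $\sigma'$ be a solver for $S'$ that imitates $\sigma$ until $\sigma$ would return a model of $Q$. Run $\B$ with $\sigma$ and with $\sigma'$, using the same random bits. With probability at least $1/3$ both runs return a basis. They then differ, which is possible only if $\sigma$ has returned a model of $Q$. \qed
\end{proof}

\begin{theorem}\label{thm:opt}
For every filter, every $S$ and every solver $\sigma$ for $S$,
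\[\tau/3\ \leq\ \opt(S,\sigma)\ \leq\ 2\tau+2.\]
The deterministic algorithm of Theorem~\ref{thm:main} therefore makes at most $(48\,\opt(S,\sigma)+1)\Lambda$ calls, and its ratio is at most $48\Lambda$.
\end{theorem}
\begin{proof}
Let $\B$ be correct, and let $y_w$ be the probability that it receives a model with profile $w$. Then $\sum_wy_w\leq\cost(\B,S,\sigma)$. By Lemma~\ref{lem:witness}, the weights $3y_w$ form a fractional $\Pc$-cover. This proves the lower bound, and the last sentence of the theorem follows.

For the upper bound, fix a basis $L$ for $S$ and an optimal fractional cover $\alpha$ with rational weights. Consider the following algorithm, run on an arbitrary input $S'$. It calls a constraint that accepts exactly the sets outside $W(S)$. It then draws $\lceil2\tau\rceil$ profiles independently, choosing $w$ with probability $\alpha_w/\tau$, and checks with one call each that they lie in $W(S')$. If the first answer is \unsat{} and all checks succeed, it returns $L$. Otherwise it runs the algorithm of Theorem~\ref{thm:main}.

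On $S$ this algorithm makes at most $2\tau+2$ calls. It can err only if $W(S')\subseteq W(S)$ and some $Q\in\Pc$ is consistent with $S$ but not with $S'$. In that case $\tau\geq1$. Each drawn profile contains $Q$ with probability at least $1/\tau$, and then fails its check. The error probability is thus at most $(1-1/\tau)^{2\tau}\leq e^{-2}<1/3$. \qed
\end{proof}

\subsection{Tightness for size bounds}

In the remaining constructions, the signature consists of $n$ propositional atoms and the auxiliary variables, and $\A$ is the set of these $n$ atoms. Unless stated otherwise $\T$ is empty, so every family of subsets of $\A$ equals $W(S)$ for some clause set $S$.

A call $\psi$ determines the family $\Psi$ of the profiles of its models. Given a total order on $2^{\A}$, the \emph{canonical solver} returns the least $w\in\Psi\cap W(S)$, if there is one. It gives the auxiliary variables values that depend only on $\psi$ and $w$.

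\begin{theorem}\label{thm:tight}
Let $\T$ be empty, let $\A$ consist of $n$ atoms, and let $1\leq k\leq n/4$. Every correct algorithm for $\Pc_k$ has ratio at least $k\lfloor\log(n/(2k))\rfloor/288$. The best possible ratio for $\Pc_k$ is therefore $\Theta(k\log(n/k))$.
\end{theorem}
\begin{proof}
Let $b=\lfloor\log(n/(2k))\rfloor\geq1$. We construct inputs that have a cover of size $3k$, on which $\Omega(k^2b)$ calls are needed on average.

\emph{The inputs.} Choose disjoint groups $G_1,\dots,G_k\subseteq\A$ as follows. For $g\geq2$, the group $G_g$ has one atom for each \emph{word} in $\{0,1\}^b$. The group $G_1$ has one atom for each pair formed by a word and a \emph{colour} $j\in[k]$. This uses $(2k-1)2^b\leq n$ atoms. Put $u_g=\A\setminus G_g$.

A \emph{cell} of colour $j$ is a triple $c=(j,g,i)$ with $g\in[k]$ and $i\in[b]$. Each colour has $d=kb$ cells. For $\beta\in\{0,1\}$, let $w_{c,\beta}$ be obtained from $\A$ by deleting
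\begin{itemize}
\item the atoms of $G_1$ whose colour is not $j$, and
\item the atoms of $G_g$ whose word has $i$-th bit $\beta$.
\end{itemize}
The sets $u_g$ and $w_{c,\beta}$ are pairwise distinct. Indeed $w_{c,\beta}$ meets every group, its atoms in $G_1$ determine $j$, and the missing words then determine $g$, $i$ and $\beta$.

Let $x$ assign a bit $x_c$ to each cell, and let $H$ be a set of cells. Let $S_{x,H}$ have as profiles all the $u_g$, all the $w_{c,x_c}$, and the $w_{c,1-x_c}$ for $c\in H$.

Let $Q\in\Pc_k$. If $Q$ misses a group $G_g$, then $Q\subseteq u_g$. Otherwise $Q$ consists of one atom from each group and lies in no $u_g$. In that case let $j$ be the colour of its atom in $G_1$, and let $q_{g,i}$ be the $i$-th bit of the word of its atom in $G_g$. Then
\[Q\subseteq w_{(j',g,i),\beta}\quad\text{iff}\quad j'=j\ \text{ and }\ q_{g,i}\neq\beta.\]
This has two consequences.
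\begin{enumerate}
\item[(a)] If $H$ has exactly one cell of each colour, then every $Q\in\Pc_k$ lies in one of the $3k$ profiles $u_g$, $w_{c,0}$, $w_{c,1}$, where $g\in[k]$ and $c\in H$. The only basis is $\emptyset$. Moreover $\opt\leq3k$, since an algorithm can check these profiles, return $\emptyset$ if all are present, and otherwise fall back on Theorem~\ref{thm:main}.
\item[(b)] If $H$ has no cell of colour $j$, then the set $Q$ with colour $j$ and bits $q_{g,i}=x_{(j,g,i)}$ is a $\Pc_k$-explanation. Every basis is nonempty.
\end{enumerate}

Order $2^{\A}$ so that the $u_g$ come first, followed by the $w_{c,\beta}$ cell by cell, and use the canonical solver. Choose $x$ uniformly. Independently, let $H=\{c_1,\dots,c_k\}$, where the $c_j$ are independent and $c_j$ is uniform among the cells of colour $j$. Let $\B$ be a correct algorithm.

\emph{A call reveals few cells.} To \emph{probe} a cell $c$ is to learn $x_c$ and whether $c\in H$. The solver can be simulated by probes. If $\Psi$ contains some $u_g$, return the first one. Otherwise scan, in order, the cells $c$ such that $w_{c,0}$ or $w_{c,1}$ is in $\Psi$, probing those not probed before. Stop at the first cell that has a profile in $\Psi\cap W(S_{x,H})$, and return the least such profile. If there is no such cell, answer \unsat.

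When a new cell $c$ is probed, $x_c$ is uniform conditionally on the past. So $w_{c,x_c}\in\Psi$ with probability at least $1/2$, and then the scan stops. Conditionally on the past, a call therefore probes at most two new cells on average. Summing over the calls gives
\begin{equation}\label{eq:probe}
\mathbb E[\text{number of probed cells}]\ \leq\ 2\,\mathbb E[\text{number of calls}].
\end{equation}

\emph{Many cells must be probed.} Fix a colour $j$. Compare the run on $S_{x,H}$ with the run on $S_{x,H\setminus\{c_j\}}$ that uses the same random bits. The two simulations coincide until $c_j$ is probed. By (a) and (b), their results differ with probability at least $1/3$. So $c_j$ is probed with probability at least $1/3$.

If $c_j$ is among the first $\lfloor d/6\rfloor$ cells of colour $j$ probed in the first run, then the same holds in the second run. The second run is independent of $c_j$, so this event has probability at most $1/6$. Hence, with probability at least $1/6$, the first run probes more than $d/6$ cells of colour $j$.

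Summing over $j$, the run on $S_{x,H}$ probes at least $kd/36$ cells on average. By \eqref{eq:probe}, there is a choice of $x$ and $H$ for which $\B$ has cost at least $k^2b/72$. By (a), $1+\opt\leq4k$ on this input, so the ratio is at least $kb/288$.

Finally, $b\geq\frac13\log(n/k)$ because $n/k\geq4$. The matching upper bound is Theorem~\ref{thm:opt} with $N\leq(en/k)^k$. \qed
\end{proof}

\subsection{Primality among all implicates}

There is no analogue of Theorem~\ref{thm:opt} for the task of Theorem~\ref{thm:exact}. A witness that an explanation is not prime can be easy to check and hard to find.

\begin{proposition}\label{prop:exact}
Let $n=2d+1$ with $d\geq2$. There is a propositional theory on $n$ abducible atoms with the following property. Let $\B$ be a black-box algorithm that returns the prime explanations in $\Pc_1$, one per equivalence class, with probability at least $2/3$ on every input. Then for some input and solver, $\B$ makes at least $\binom{2d}{d}/36$ calls on average, while another, error-free, algorithm for the same task makes $n$ calls.
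\end{proposition}
\begin{proof}
Let $\A=\{p\}\cup Y$ with $|Y|=2d$. The theory states that $p$ implies every atom of $Y$, and that any $d+1$ atoms of $Y$ together imply $p$. The profiles of its models are $\A$ and the subsets of $Y$ of size at most $d$.

Let $S_0=\{\neg p\}$. All its explanations are equivalent to $\{p\}$, so the answer for $S_0$ consists of $\{p\}$. For each of the $D=\binom{2d}{d}$ sets $Z\subseteq Y$ of size $d$, let $S_Z=\{\neg p,\overline Z\}$. Its only $\Pc_1$-explanation is $\{p\}$, which strictly entails the explanation $Z$. So the answer for $S_Z$ is empty.

We have $W(S_Z)=W(S_0)\setminus\{Z\}$. With the canonical solver for a fixed order and the same random bits, the runs of $\B$ on $S_0$ and $S_Z$ coincide until the former receives $Z$. For each $Z$, this happens with probability at least $1/3$. By averaging, some $Z$ is received during the first $\lfloor D/6\rfloor$ calls on $S_0$ with probability at most $1/6$. For this $Z$, the run on $S_Z$ makes more than $D/6$ calls with probability at least $1/6$.

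The other algorithm checks that the input is inconsistent with $Z$ and consistent with each atom of $Y$. If these $n$ checks succeed, as they do for $S_Z$, the answer is empty. Otherwise it applies Theorem~\ref{thm:exact}. \qed
\end{proof}

\section{Comparison with earlier algorithms}\label{sect:comp}

In the propositional setting of the previous section, say that a call is \emph{simple} if it is a conjunction of any number of unit clauses and at most $n/4$ other clauses, all over the atoms of $\A$. The satisfiability and entailment tests that \imp{} makes on $S$ are simple. So are the calls of any procedure that explores subsets of $\A$ by testing them, such as Dualize and Advance, or MARCO with growing and shrinking done by subset tests. Within the model of Definition~\ref{def:bb}, no choice of such tests achieves the guarantee of Theorem~\ref{thm:opt}.

\begin{theorem}\label{thm:sep}
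Let $k\geq3$ and $n=4k(k+1)$, and let $\T$ be empty. Use the canonical solver for an order that lists sets by increasing size. For every correct algorithm $\B$ for $\Pc_k$ that makes only simple calls, there is an input $S$ such that:
\begin{enumerate}
\item $S$ has no $\Pc_k$-explanation and $\tau(S,\Pc_k)\leq k+1$, so the algorithm of Theorem~\ref{thm:main} makes $O(n\log n)$ calls;
\item $\B$ makes at least $2^k/216=2^{\Omega(\sqrt n)}$ calls on average;
\item $m(S)\geq\frac12\binom{n}{n/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_*$ have as profiles all sets of size at most $n/2$. For a map $f:\A\to[k+1]$, let $S_f$ have the same profiles together with the sets $v_j=\A\setminus f^{-1}(j)$. Every set of at most $k$ atoms lies in some $v_j$. So item~1 holds for every $S_f$, since $\Lambda=O(k\log k)$. Choose $f$ uniformly at random.

\emph{A simple call rarely distinguishes $S_f$ from $S_*$.} Fix a simple call $\psi$, and let $M$ be the set of its positive unit clauses. Suppose first that $|M|\leq n/4$. If $w$ satisfies $\psi$, keep $M$ and, for each other clause that has a positive literal true in $w$, one such atom. The resulting subset of $w$ satisfies $\psi$ and has size at most $n/2$. The least model of $\psi$, if there is one, is therefore a profile of $S_*$, and the two solvers agree.

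If $|M|>n/4$, the answers can differ only if $M\subseteq v_j$ for some $j$. This has probability at most
\[(k+1)\Bigl(1-\frac1{k+1}\Bigr)^{n/4}\ \leq\ (k+1)e^{-k}\ \leq\ 2\cdot2^{-k}.\]

\emph{The run on $S_*$ is long.} Let $q=\lfloor2^k/18\rfloor$. A profile of $S_*$ contains at most a fraction $\binom{n/2}{k}/\binom nk\leq2^{-k}$ of the sets of size $k$. Hence some set $Q$ of size $k$ is contained in a profile received during the first $q$ calls with probability at most $q2^{-k}$. By Lemma~\ref{lem:witness}, the run on $S_*$ makes more than $q$ calls with probability at least $1/3-q2^{-k}$.

This run is independent of $f$. Its first $q$ calls therefore receive the same answers on $S_f$, except with probability at most $2q2^{-k}$. So the run on $S_f$ makes more than $q$ calls with probability at least $1/3-3q2^{-k}\geq1/6$.

\emph{The choice of $f$.} A set of size $n/2$ is a maximal profile of $S_f$ unless it lies in some $v_j$, which has probability at most $(k+1)e^{-2k}$. By Markov's inequality, item~3 fails for $S_f$ with probability at most $2(k+1)e^{-2k}\leq1/12$. Hence there is an $f$ for which item~3 holds and $\B$ makes more than $q$ calls with probability at least $1/12$. Its cost on $S_f$ is at least $(q+1)/12\geq2^k/216$. \qed
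\end{proof}

Item~3 shows that procedures which first list all maximal satisfiable subsets, as CAMUS does, also take exponentially long on these inputs.

\section{Conclusion}\label{sect:conc}

With a solver that returns models, the optimal black-box cost of generating the strongest implicates admitted by a filter lies between $\tau/3$ and $2\tau+2$ on each input. A single generic algorithm makes $O((1+\tau)\log N)$ calls on all inputs, and for size bounds $k\leq n/4$ this ratio is optimal up to a constant.

These results concern the number and size of the calls. The algorithm has not been implemented, and its counting and parity constraints may make individual calls harder than those of \imp. It also completes the cover before producing a first implicate. We leave two questions open. The first is whether the factor $n+1$ is needed in full when the solver returns no models. The second is whether small tests can be constructed deterministically in polynomial time with an NP oracle.

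\end{document}
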